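\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\F}{\mathscr F}
\newcommand{\mo}{\mathscr P}
\newcommand{\Qi}{\mathscr Q}
\newcommand{\Nn}{\mathscr N}
\newcommand{\Er}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\Om}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{The exact order of the Le Cam distance between a small variance diffusion and its Euler scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

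\begin{document}
\maketitle

\begin{abstract}
We compare a scalar diffusion with unknown drift and known diffusion coefficient $\eps\sigma(\cdot)$, observed on a fixed time interval, with its Euler scheme with $n$ steps. When the drift and $\sigma$ have H\"older smoothness $\beta\ge1$, the Le Cam distance between the two experiments is of exact order
$$\min\big\{1,\ n^{-\beta}\eps^{-1}+n^{-1}\eps^{-2/(2\beta+1)}+n^{-1/2}\big\},$$
uniformly in $n\geq1$ and $0<\eps\le1$. For every Lipschitz $\sigma$ bounded away from zero and infinity, the experiments are asymptotically equivalent if and only if $\eps n^\beta\to\infty$. Earlier results required $\eps n\to\infty$. For $\beta>1$, equivalence therefore persists when the numerical error of the scheme is much larger than the noise.
\end{abstract}

\section{Introduction}

In statistical work on a dynamical system perturbed by a small noise, the continuous time model is often replaced by a Gaussian autoregression. This paper measures the cost of that replacement. The continuous model is
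\begin{equation}\label{eq:y}
dy_t=f(y_t)\,dt+\eps\sigma(y_t)\,dW_t,\qquad t\in[0,T],\qquad y_0=w,
\end{equation}
where $W$ is a Brownian motion, $T$ and $w$ are fixed and $0<\eps\le1$. With $h=T/n$ and independent standard normal variables $\xi_i$, its Euler scheme is
\begin{equation}\label{eq:Z}
Z_0=w,\qquad Z_{i+1}=Z_i+hf(Z_i)+\eps\sqrt h\,\sigma(Z_i)\xi_i,\qquad 0\le i<n.
\end{equation}
Only the drift $f$ is unknown. It has H\"older smoothness $\beta\ge1$, and we put $p=\lceil\beta\rceil$. We always assume:

\medskip
(H1) $\sigma$ is $K$-Lipschitz and $0<\sigma_0\le\sigma\le\sigma_1<\infty$.
\medskip

\noindent One of the lower bounds also uses the following condition, which is contained in (H1) when $\beta=1$:

\medskip
(H2) The derivatives of $\sigma$ of orders $1,\dots,p-1$ are bounded by $K$, and $\sigma^{(p-1)}$ is H\"older continuous with exponent $\beta-p+1$ and constant $K$.
\medskip

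We compare the models in the Le Cam distance $\Delta$, which bounds the difference between attainable risks in all decision problems with bounded loss \cite{LC,LY}. Nonparametric equivalence theory began with regression \cite{BL} and density estimation \cite{N96}. Diffusions were compared with their Euler schemes in \cite{MN,DR06,DR07,GL,Mar}. The closest result is the main theorem of Mariucci \cite{Mar}, which gives the bound $O\big((\eps n)^{-1}+(n^{-1}+\eps)^{1/4}\big)$ for Lipschitz drifts.

The condition $\eps n\to\infty$ in that theorem goes back to Milstein and Nussbaum \cite{MN}. It says that the noise dominates the error, of order $1/n$, made by Euler's method on the limiting differential equation. Smoothness of $f$ does not reduce this error. We show that the condition can nevertheless be weakened to $\eps n^\beta\to\infty$, and no further. We also find the order of $\Delta$ for all $n$ and $\eps$.

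When $\eps n\to0$, the paths of \eqref{eq:y} and \eqref{eq:Z} are in general many standard deviations apart. An equivalence mapping must then correct a large bias that depends on $f$, while leaving the law of the noise almost unchanged. We deform the scheme with $n$ steps continuously into the scheme with $2n$ steps, and transport the data by a flow. The flow is generated by almost antisymmetric matrices, so it almost preserves the noise. The matrices reproduce polynomials, so the flow moves the signal correctly to high order.

Section 2 describes earlier work. The results are stated and discussed in Section 3 and proved in Section 4. The Appendix lists the general facts about $\Delta$ that we use.

\section{Existing literature}

The following four papers are the ones against which our results should be compared.

\begin{itemize}
\item \emph{Diffusion approximation for nonparametric autoregression}, \cite{MN}: Milstein and Nussbaum take $\sigma\equiv1$ and Lipschitz drifts. They bound the distance between \eqref{eq:y} and \eqref{eq:Z} by $O((\eps n)^{-1}+n^{-1/2})$.

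\item \emph{Asymptotic equivalence of nonparametric diffusion and Euler scheme experiments}, \cite{GL}: Genon-Catalot and Lar\'edo take $\eps=1$, a nonconstant $\sigma\in C^2$, and bounded drifts with bounded derivative. By random time changes they obtain the bound $O(\sqrt{nh^2})$. Their horizon may grow with $n$.

\item \emph{Asymptotic equivalence of discretely observed diffusion processes and their Euler scheme: small variance case}, \cite{Mar}: Mariucci adapts the time change method to small noise, under (H1) and for Lipschitz drifts that may be unbounded. Her Theorem 3.1 states the bound
\begin{equation}\label{eq:old}
O\big((\eps n)^{-1}+(n^{-1}+\eps)^{1/4}\big),
\end{equation}
which tends to zero when both $\eps\to0$ and $\eps n\to\infty$. A second theorem concerns the sufficiency of the sampled values of $y$.

\item \emph{Asymptotic equivalence for nonparametric regression with multivariate and random design}, \cite{Re}: Extending work of Rohde \cite{Ro}, Rei\ss{} uses isometries between approximation spaces to exploit smoothness beyond the Lipschitz case. For equidistant scalar regression on a periodic Sobolev ball of order $\beta$, his bound on the distance to white noise of level $\eps$ is $O(n^{-\beta}\eps^{-1})$. The design there does not depend on the parameter. In \eqref{eq:Z} it is generated by the drift and the noise.
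\end{itemize}

In parametric estimation from a sampled diffusion, conditions linking $\eps$ and $n$ have been relaxed by correcting the Euler contrast \cite{GS,GLV}. Those results do not compare experiments. We know of no earlier equivalence between \eqref{eq:y} and \eqref{eq:Z} over a H\"older ball without $\eps n\to\infty$.

\section{Main results}

Fix $M>0$ and $\beta\ge1$. The parameter space $\F=\F_M^\beta$ consists of the functions $f\in C^{p-1}(\R)$ such that
$$|f(0)|\le M,\qquad \|f^{(k)}\|_\infty\le M\ \ (1\le k<p),\qquad |f^{(p-1)}(x)-f^{(p-1)}(x')|\le M|x-x'|^{\beta-p+1}.$$
All these functions are $M$-Lipschitz. They may be unbounded and may vanish. The class $\F_M^1$ is the one used in \cite{MN,Mar}.

Let $P_f^y$ and $Q_f^{n,Z}$ be the laws of \eqref{eq:y} and \eqref{eq:Z}. The two experiments are
$$\mo_y^T=\big(C[0,T],\{P_f^y:f\in\F\}\big),\qquad \Qi_Z^n=\big(\R^n,\{Q_f^{n,Z}:f\in\F\}\big),$$
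with their Borel $\sigma$-fields. Put
$$\rho=\rho_{n,\eps}=\frac1{n^\beta\eps}+\frac1{n\,\eps^{2/(2\beta+1)}}+\frac1{\sqrt n}.$$
The constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $\beta,M,T,w,K,\sigma_0,\sigma_1$.

\begin{theorem}\label{th:up}
Assume (H1). For all $n\ge1$ and $0<\eps\le1$,
$$\Delta(\mo_y^T,\Qi_Z^n)\lesssim\min\{1,\rho_{n,\eps}\}.$$
\end{theorem}

\begin{theorem}\label{th:low}
Assume (H1). For all $n\ge1$ and $0<\eps\le1$,
$$\Delta(\mo_y^T,\Qi_Z^n)\gtrsim\min\Big\{1,\frac1{n^\beta\eps}\Big\}
\qquad\text{and}\qquad
\Delta(\mo_y^T,\Qi_Z^n)+\frac1{\sqrt n}\gtrsim\min\{1,\rho_{n,\eps}\}.$$
If (H2) also holds, then $\Delta(\mo_y^T,\Qi_Z^n)\gtrsim\min\{1,\rho_{n,\eps}\}$.
\end{theorem}

\begin{remark}\label{rem}
The second term of $\rho$ is the product of the other two, raised to the power $2/(2\beta+1)$. It can be dropped from $\min\{1,\rho\}$ when $\beta\le3/2$. For $\beta>3/2$ each term dominates in some range. For instance, when $\beta=2$ the order is $n^{-1/2}$ for $\eps\ge n^{-5/4}$, it is $n^{-1}\eps^{-2/5}$ for $n^{-5/3}\le\eps\le n^{-5/4}$, and it is $n^{-2}\eps^{-1}$ for $n^{-2}\le\eps\le n^{-5/3}$.
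\end{remark}

Since $\eps n^\beta\to\infty$ forces $n\to\infty$, the two theorems and Remark \ref{rem} give the following.

\begin{corollary}
Assume (H1). Along any sequence of pairs $(n,\eps)$, the experiments $\mo_y^T$ and $\Qi_Z^n$ are asymptotically equivalent if and only if $\eps n^\beta\to\infty$. For the Lipschitz class $\F_M^1$,
$$\Delta(\mo_y^T,\Qi_Z^n)\asymp\min\Big\{1,\frac1{\eps n}+\frac1{\sqrt n}\Big\}.$$
\end{corollary}

\subsection{Discussion}

Under the hypotheses of \cite{Mar}, the corollary replaces \eqref{eq:old} by the exact order and removes the requirement $\eps\to0$. At $\eps=n^{-1/2}$, for example, \eqref{eq:old} gives $n^{-1/8}$, while the distance is of order $n^{-1/2}$. The corollary also shows that the bound of \cite{MN} is sharp. The main new fact is the equivalence for $\beta>1$ in the range $n^{-\beta}\ll\eps\lesssim n^{-1}$.

The lower bounds explain the three terms of $\rho$. The first comes from oscillations of $f$ that $n$ design points cannot resolve. The second is an endpoint effect: one step is a fraction $h/b$ of the estimation bandwidth
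$$b=\eps^{2/(2\beta+1)}.$$
The third appears because It\^o's formula imposes an exact relation on the likelihood ratios of the diffusion, which the scheme violates by an amount of order $n^{-1/2}$.

For $\beta>1$ our equivalence mappings depend on $\beta$ and $M$. We do not know whether (H2) is needed for the lower bound $n^{-1/2}$ in that case. The experiment generated by the sampled values $(y_{ih})_{i\le n}$ is a different one, and we make no claim about it.

\section{Proofs}

The proof of Theorem \ref{th:up} passes through the following models:
\begin{enumerate}[(i)]
\item two experiments on one Wiener space, equivalent to $\mo_y^T$ and to $\Qi_Z^n$;
\item Euler schemes $\Nn_\theta$, $0\le\theta\le\pi/4$, with alternating steps $h\cos^2\theta$ and $h\sin^2\theta$;
\item the refined schemes $\Qi_Z^{2n},\Qi_Z^{4n},\dots$
\end{enumerate}
The models in (i) give a first order bound (Proposition \ref{pr:first}). Those in (ii) show that doubling $n$ costs $O(\rho)$ (Proposition \ref{pr:double}). We then double $n$ until the first order bound is good enough. Theorem \ref{th:low} follows from Propositions \ref{pr:l1}--\ref{pr:l3}, one for each term of $\rho$.

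We write $\underline t=h\lfloor t/h\rfloor$, and $|\cdot|$ for the Euclidean norm. For a random variable $X$, the notation $X=\Om(a)$ means that $\|X\|_{L^m}\lesssim a$ for every $m<\infty$, with a constant that may also depend on $m$. The labels (A1)--(A3) refer to the Appendix.

\subsection{Transport of experiments along a flow}

The next lemma is an approximate form of Moser's deformation argument \cite{Mo}.

\begin{lemma}\label{le:flow}
For $\theta\in[0,\theta_1]$, let $\Nn_\theta$ be an experiment on $\R^d$ with positive densities $q_{\theta,f}(u)$ that are $C^1$ in $(\theta,u)$. Let $V_\theta(u)$ be a vector field that does not depend on $f$. Suppose that $V$ and $\nabla_uV$ are jointly continuous and that $|V_\theta(u)|/(1+|u|)$ is bounded. Put
$$\Er=(\partial_\theta+V_\theta\cdot\nabla_u)\log q_{\theta,f}+\operatorname{div}V_\theta .$$
Then $\Delta(\Nn_0,\Nn_{\theta_1})\le\frac12\sup_f\int_0^{\theta_1}\E_{\theta,f}|\Er|\,d\theta$.
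\end{lemma}

\begin{proof}
The field generates $C^1$ diffeomorphisms $F_\theta$ of $\R^d$, with $F_0$ the identity. The image of $q_{\theta,f}$ under $F_\theta^{-1}$ has density $\tilde q_\theta=(q_{\theta,f}\circ F_\theta)\det DF_\theta$. By Liouville's formula,
$\partial_\theta\tilde q_\theta=((\Er q_{\theta,f})\circ F_\theta)\det DF_\theta$. Hence
$\|\tilde q_{\theta_1}-q_{0,f}\|_{L^1}\le\int_0^{\theta_1}\E_{\theta,f}|\Er|\,d\theta$.
Since $F_{\theta_1}$ is a bijection that does not depend on $f$, this bounds both deficiencies.
\end{proof}

\subsection{Proof of Theorem \ref{th:up}}

\textbf{Step 1.} We begin with a bound that uses only the Lipschitz property. As in \cite{N96}, we realize two likelihood processes on one probability space.

\begin{prop}\label{pr:first}
Under (H1), $\Delta(\mo_y^T,\Qi_Z^n)\lesssim h/\eps+\sqrt h$.
\end{prop}

\begin{proof}
Let $W$ be the canonical process under Wiener measure $\Pb$. Let $X$ and $\bar X$ start from $w$ and solve
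$$dX_t=\eps\sigma(X_t)\,dW_t,\qquad d\bar X_t=\eps\sigma(\bar X_{\underline t})\,dW_t.$$
Put $\gamma=f/\sigma$ and
$$L_f=\exp\Big(\frac1\eps\int_0^T\gamma(X_t)\,dW_t-\frac1{2\eps^2}\int_0^T\gamma^2(X_t)\,dt\Big).$$
Define $\bar L_f$ in the same way, with $\gamma_t=\gamma(\bar X_{\underline t})$ in place of $\gamma(X_t)$. The suprema of $|X|$ and $|\bar X|$ have Gaussian tails and $\gamma$ has linear growth. So Novikov's condition holds on short intervals, and both variables have mean one.

By Girsanov's theorem, $X$ has law $P_f^y$ under $L_f\Pb$, and $(\bar X_{ih})_i$ has law $Q_f^{n,Z}$ under $\bar L_f\Pb$. These statistics are sufficient, because $L_f$ is a function of $X$ and $\bar L_f$ is a function of $(\bar X_{ih})_i$. Write $\bar\E$ for expectation under $\bar L_f\Pb$. Then (A1) and (A2) give
\begin{equation}\label{eq:kl}
\Delta(\mo_y^T,\Qi_Z^n)^2\le\sup_f\frac1{4\eps^2}\,\bar\E\int_0^T(\gamma(X_t)-\gamma_t)^2dt.
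\end{equation}

Under $\bar L_f\Pb$ we have $\eps\,dW_t=\gamma_t\,dt+\eps\,dW'_t$ for a Brownian motion $W'$. By Gronwall's lemma, $\Gamma=1+\sup_t|\bar X_t|$ has Gaussian tails, uniformly in $f,n,\eps$. Also $|\gamma_t|\lesssim\Gamma$, so $\bar X_t-\bar X_{\underline t}=\Om(a)$ with $a=h+\eps\sqrt h$. The difference $D=X-\bar X$ satisfies
$$dD_t=\big(\sigma(X_t)-\sigma(\bar X_{\underline t})\big)(\gamma_t\,dt+\eps\,dW'_t).$$
By It\^o's formula and Young's inequality, the drift of $D_t^8$ is at most
$C(1+|\gamma_t|)\big(D_t^8+(\bar X_t-\bar X_{\underline t})^8\big)$.
With $U_t=C\int_0^t(1+|\gamma_s|)\,ds$, localization and Fatou's lemma give $\bar\E\, e^{-U_t}D_t^8\lesssim a^8$. Since $\bar\E\, e^{U_T}\lesssim1$, the Cauchy--Schwarz inequality yields $\bar\E D_t^4\lesssim a^4$. Finally $|\gamma(X_t)-\gamma_t|\lesssim\Gamma|X_t-\bar X_{\underline t}|$, so the right side of \eqref{eq:kl} is $O(a^2/\eps^2)$.
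\end{proof}

\textbf{Step 2.} We reduce the theorem to the following statement, and introduce the models used to prove it.

\begin{prop}\label{pr:double}
Under (H1), if $\beta>1$ and $\eps^2\le h$, then $\Delta(\Qi_Z^n,\Qi_Z^{2n})\lesssim\rho_{n,\eps}$.
\end{prop}

If $\beta=1$ or $\eps^2>h$, Theorem \ref{th:up} follows from Proposition \ref{pr:first}. Otherwise let $n'=2^kn$, where $k$ is the least integer with $T/n'<\eps^2$. Proposition \ref{pr:first} gives $\Delta(\mo_y^T,\Qi_Z^{n'})\lesssim n^{-1/2}$. Since $\rho_{2^in,\eps}\le2^{-i/2}\rho_{n,\eps}$, Proposition \ref{pr:double} and the triangle inequality give $\Delta(\Qi_Z^n,\Qi_Z^{n'})\lesssim\rho_{n,\eps}$. The theorem follows.

It remains to prove Proposition \ref{pr:double}. We may assume that $bn$, and hence $n$, exceeds a large constant, since otherwise $\rho\gtrsim1$. We may also assume $\sigma\in C^1$. Indeed, a mollification $\tilde\sigma$ of $\sigma$ satisfies (H1) with the same constants. The Kullback--Leibler divergence between the corresponding Euler laws is $O(n\|\sigma-\tilde\sigma\|_\infty^2)$ uniformly in $f$, and this can be made arbitrarily small.

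Put $N=2n$, $\kappa=\eps\sqrt h\le h$ and $\tau=\sqrt2\,\sigma$. Indices $j,k,l$ range over $\{0,\dots,N-1\}$. For $\theta\in[0,\pi/4]$ let $c_j=\cos\theta$ for even $j$ and $c_j=\sin\theta$ for odd $j$. A dot denotes the derivative in $\theta$, so $\dot c_j=(-1)^{j+1}c_{j+1}$. In the experiment $\Nn_\theta$ we observe $(u^+,u^-)\in\R^N\times\R^N$, where $Z_0=w$ and
\begin{equation}\label{eq:N}
u_j^\pm=\frac h\kappa c_jf(Z_j)+\tau(Z_j)\xi_j^\pm,\qquad Z_{j+1}=Z_j+\frac\kappa2c_j(u_j^++u_j^-),
\end{equation}
with independent standard normal $\xi_j^\pm$.

The sequence $Z$ is an Euler scheme with steps $hc_j^2$. It is a statistic, and it is sufficient, because the likelihood ratio with respect to $f=0$ depends only on the $Z_j$ and the $c_j(u_j^++u_j^-)$. Therefore
\begin{equation}\label{eq:ends}
\Delta(\Nn_0,\Qi_Z^n)=0,\qquad\Delta(\Nn_{\pi/4},\Qi_Z^{2n})=0.
\end{equation}
The noiseless version of \eqref{eq:N} is
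$$z_0^f=w,\qquad\mu_j^f=\frac h\kappa c_jf(z_j^f),\qquad z_{j+1}^f=z_j^f+\kappa c_j\mu_j^f.$$
It satisfies $|z_j^f|\lesssim1$ and $|z_{j+1}^f-z_j^f|\lesssim h$.

\medskip
\textbf{Step 3.} We construct the vector field. Let $\partial$ be the set formed by the first $4p+1$ and the last $4p+1$ indices. The first ingredient is a band matrix adapted to a reference drift $g$. It is almost antisymmetric away from $\partial$, like the summation by parts operators of numerical analysis \cite{KS}.

\begin{lemma}\label{le:band}
Every $g\in\F$ satisfies $|\dot z_j^g|\lesssim h$. If $g(w)\ne0$, there is a matrix $B=B^g$, continuous in $\theta$, with the following properties, where $S=B+B^\top$:
\begin{enumerate}[(a)]
\item $|B_{jk}|\lesssim1$, $B_{jk}=0$ for $|j-k|>4p$, and $Bc=\dot c$;
\item $|S_{jk}|\lesssim h$ unless both $j$ and $k$ belong to $\partial$;
\item $|B_{j+2,k+2}-B_{jk}|\lesssim h$ for $j\notin\partial$ and $k<N-2$;
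\item for all $f\in\F$, $x\in\R$ and all $j$,
$$\Big|\sum_kB_{jk}c_kf(z_k^g+x)-\dot c_jf(z_j^g+x)-c_j\dot z_j^gf'(z_j^g+x)\Big|\lesssim h^\beta.$$
\end{enumerate}
\end{lemma}

\begin{proof}
If $g(w)=0$, then $z_j^g=w$ for all $j$ and $\theta$. Suppose $g(w)\ne0$, and write $z=z^g$, $v_j=g(z_j)$. Since $|v_{j+1}-v_j|\le Mh|v_j|$, no $v_j$ vanishes and $v_{j+1}/v_j=1+O(h)$. The numbers $s_j=\dot z_j/(hv_j)$ satisfy $s_0=0$ and
$$s_{j+1}=\frac{v_j}{v_{j+1}}\Big[\big(1+hc_j^2g'(z_j)\big)s_j+2c_j\dot c_j\Big].$$
As $c_j\dot c_j+c_{j+1}\dot c_{j+1}=0$, we get $|s_{j+2}-s_j|\lesssim h(1+|s_j|)$. Hence
\begin{equation}\label{eq:s}
|s_j|\lesssim1,\qquad|s_{j+2}-s_j|\lesssim h,\qquad|\dot z_j|\lesssim h.
\end{equation}

Let $\mathcal J_j$ be the block of $4p+1$ consecutive indices whose midpoint is nearest to $j$. Call $j$ central if it is this midpoint. Put $\nu_k=\sum_{l<k}c_l^2$, so that $\nu_{k+2}-\nu_k=1$. Then
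\begin{equation}\label{eq:nodes}
\frac{z_k-z_j}{hv_j}=\nu_k-\nu_j+O(h),\qquad k\in\mathcal J_j.
\end{equation}
For $k\in\mathcal J_j$, let $\ell_{jk}$ be the Lagrange polynomial that equals $1$ at $z_k$ and vanishes at the other nodes $z_l$ with $l\in\mathcal J_j$ and $l-k$ even. Set $B_{jk}=0$ for $k\notin\mathcal J_j$, and otherwise
$$B_{jk}=\begin{cases}\dot z_j\,\ell_{jk}'(z_j),&k-j\text{ even},\\(-1)^{j+1}\ell_{jk}(z_j),&k-j\text{ odd}.\end{cases}$$
The entries are bounded, by \eqref{eq:s} and \eqref{eq:nodes}. Every polynomial $Q$ of degree less than $p$ satisfies
$$\sum_kB_{jk}c_kQ(z_k)=\dot c_jQ(z_j)+c_j\dot z_jQ'(z_j).$$
Taking $Q=1$ completes (a). Taking the Taylor polynomial of $f(\cdot+x)$ at $z_j$ gives (d).

Let $j$ be central and $k\in\mathcal J_j$. By \eqref{eq:nodes},
$$B_{jk}=s_jd_{k-j}+O(h)\quad(k-j\text{ even}),\qquad B_{jk}=(-1)^{j+1}\lambda_{jk}+O(h)\quad(k-j\text{ odd}),$$
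where $d_{k-j}$ and $\lambda_{jk}$ are the differentiation and interpolation weights for the nodes $\nu_l$. The differentiation stencil is symmetric, so $d_{-l}=-d_l$. Also $\lambda_{j+2,k+2}=\lambda_{jk}$ when $j+2$ is central. With \eqref{eq:s} this proves (c).

If $k-j$ is odd, then $\nu_{j+k-l}=\nu_j+\nu_k-\nu_l$. When $j$ and $k$ are both central, this reflection exchanges their stencils, so $\lambda_{jk}=\lambda_{kj}$. Thus $S_{jk}=O(h)$ for all central $j,k$, of either parity. If one of $j,k$ is not central and $S_{jk}\ne0$, then both belong to $\partial$. This proves (b).
\end{proof}

For any matrix satisfying (a) and (b) we have $Sc=\dot c+B^\top c$ and $|(Sc)_j|\lesssim h+\mathbf 1_\partial(j)$. The first relation gives, for all $R,x\in\R^N$,
\begin{equation}\label{eq:sbp}
\sum_jR_j\big(\dot c_jx_j+c_j(Bx)_j\big)=\sum_jR_j(Sc)_jx_j+\sum_{j,k}B_{jk}c_jx_k(R_j-R_k).
\end{equation}

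We next show that $B^g$ also works for drifts $f$ whose signal is within the noise level of that of $g$. For the true drift $f$ write $z=z^f$, $\mu=\mu^f$, and define
$$r_j(B,x)=\frac h\kappa\Big[\sum_kB_{jk}c_kf(z_k+x)-\dot c_jf(z_j+x)-c_j\dot z_jf'(z_j+x)\Big],\qquad\bar r_j(B)=\sup_{x\in\R}|r_j(B,x)|.$$
Note that $r(B,0)=B\mu-\dot\mu$. On $\R^N$ we use the norm $|x|_*=\big(h\sum_jx_j^2+\sum_{j\in\partial}x_j^2\big)^{1/2}$.

\begin{lemma}\label{le:stab}
If $f,g\in\F$ and $g(w)\ne0$, then $|\bar r(B^g)|\lesssim h^\beta/\eps+\sqrt h\,|\mu-\mu^g|_*$.
\end{lemma}

\begin{proof}
Write $B=B^g$, $\bar r=\bar r(B)$ and
$$\delta=\mu-\mu^g,\qquad\delta_j^*=\max_{|k-j|\le4p}|\delta_k|,\qquad\omega_j=(\dot z_j-\dot z_j^g)/\kappa.$$
We have $z_l-z_l^g=\kappa\sum_{j<l}c_j\delta_j$. Hence $z_k=z_k^g+(z_j-z_j^g)+O(\kappa\delta_j^*)$ for $|k-j|\le4p$. Property (d), applied with the translation $x+z_j-z_j^g$, gives
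\begin{equation}\label{eq:r1}
\bar r_j\lesssim h\big(h^\beta/\kappa+\delta_j^*+|\omega_j|\big).
\end{equation}
Property (d) for the function $g$ and $x=0$ gives $|(B\mu^g-\dot\mu^g)_j|\lesssim h^{1+\beta}/\kappa$. Therefore $|\dot\delta_j-(B\delta)_j|\lesssim\bar r_j+h^{1+\beta}/\kappa$. Insert this in $\omega_l=\sum_{j<l}(\dot c_j\delta_j+c_j\dot\delta_j)$ and use \eqref{eq:sbp} with $R_j=\mathbf 1_{j<l}$. We obtain
\begin{equation}\label{eq:r2}
|\omega_l|\lesssim|\delta|_*+\delta_l^*+h^\beta/\kappa+\sum_{j<l}\bar r_j.
\end{equation}
By \eqref{eq:r1}, \eqref{eq:r2} and the discrete Gronwall lemma, $\sum_j\bar r_j\lesssim h^\beta/\kappa+|\delta|_*$. Hence $\bar r_j\lesssim h(h^\beta/\kappa+\delta_j^*+|\delta|_*)$. Squaring and summing proves the lemma.
\end{proof}

The entries of $S$ on $\partial\times\partial$ are of order one. We make them small by spreading them over a time window of length about $b$. Let $I$ be the largest integer with $2^I\le bn/(4p)$.

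\begin{lemma}\label{le:alpha}
There are vectors $\alpha_a^i\in\R^N$, for $a\in\partial$ and $0\le i\le I$, which depend neither on $f$ nor on $\theta$ and have the following properties. The vector $\alpha_a^0$ is the $a$-th basis vector. The vector $\alpha_a^i$ has entries $O(2^{-i})$ and is supported within distance $O(2^i)$ of $a$. For all $f\in\F$ and $x\in\R$,
$$\Big|\sum_k(\alpha_a^i)_k\,c_kf(z_k+x)-c_af(z_a+x)\Big|\lesssim(2^ih)^\beta.$$
\end{lemma}

\begin{proof}
For $i\ge1$ put $L=p2^i$. Consider the $L$ indices $a,a+2,\dots$ if $a$ is at the left end, and $a,a-2,\dots$ if it is at the right end. Let $\alpha_a^i$ be the weights giving the value at $a$ of the least squares polynomial of degree less than $p$ fitted on these indices. The Gram matrices $\big(L^{-1}\sum_{m<L}(m/L)^{s+s'}\big)_{0\le s,s'<p}$ are invertible for $L\ge p$ and converge to the Hilbert matrix. So their inverses are bounded and the weights are $O(1/L)$.

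The weights reproduce polynomials in the index, and $c_k=c_a$ on their support. Let $k_0$ be the smallest of the $L$ indices, $x_m=z_{k_0+2m}$ and $\lambda=Lh\lesssim1$. It suffices to show that $(f(x_m+x))_{m<L}$ is within $O(\lambda^\beta)$ of a polynomial in $m$ of degree less than $p$. We have
$$x_{m+1}=x_m+h\tilde f(x_m),\qquad\tilde f(x)=c_{k_0}^2f(x)+c_{k_0+1}^2f\big(x+hc_{k_0}^2f(x)\big),$$
and $\tilde f$ has bounded H\"older norm of order $\beta$ on bounded sets.

Suppose that $x_m=Q(mh)+O(\lambda^\gamma)$ for some $\gamma\le\beta$ and some polynomial $Q$ of degree at most $p$ with bounded coefficients. This holds for $\gamma=1$ with $Q$ constant. Taylor's formula for $\tilde f\circ Q$ gives $\tilde f(x_m)=Q_1(mh)+O(\lambda^\gamma)$, where $Q_1$ has degree less than $p$ and bounded coefficients. Summing over $m$ gives $x_m=Q_2(mh)+O(\lambda^{\gamma+1})$, with $Q_2$ of the same kind as $Q$. After finitely many repetitions the supposition holds with $\gamma=\beta$. Now apply Taylor's formula to $f(Q(\cdot)+x)$. The remainder is uniform in $x$, since it involves only derivatives of $f$ of positive order.
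\end{proof}

To a matrix $B$ satisfying (a) and (b) we associate
\begin{equation}\label{eq:G}
G=\frac12\sum_{a,a'\in\partial}S_{aa'}\sum_{i=1}^I(\alpha_a^i+\alpha_a^{i-1})(\alpha_{a'}^i-\alpha_{a'}^{i-1})^\top,\qquad A=B+G.
\end{equation}
Since $S$ is symmetric, the sum for $G+G^\top$ telescopes:
$$G+G^\top=\sum_{a,a'\in\partial}S_{aa'}\big(\alpha_a^I(\alpha_{a'}^I)^\top-\alpha_a^0(\alpha_{a'}^0)^\top\big).$$
The terms with $\alpha^0$ cancel the entries of $S$ on $\partial\times\partial$. In Hilbert--Schmidt norm we therefore have
\begin{equation}\label{eq:HS}
\|A+A^\top\|_{HS}\lesssim\sqrt h+2^{-I}\lesssim\rho.
\end{equation}

Finally we choose the reference drift from the data. Each of $u^+,u^-$ selects the matrix that acts on the other. This is an infinitesimal version of the sample splitting of \cite{N96}.

All orbits $z^f$ lie in one compact interval. On this interval $\F$ is totally bounded in the supremum norm, and the functions with $g(w)\ne0$ are dense in it (consider $(1-t)f+tM$). So there is a finite set $\F_0\subset\F$ of such functions with the property that each $f\in\F$ has a $g\in\F_0$ with $\sup_\theta|\mu^f-\mu^g|_*\le1$. Let $(\pi_g)_{g\in\F_0}$ be a smooth partition of unity on $[0,\pi/4]\times\R^N$, subordinate to the open cover by the sets
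$$\Big\{(\theta,u):|u-\mu^g|_*<1+\min_{g'\in\F_0}|u-\mu^{g'}|_*\Big\}.$$
Put $B(u)=\sum_g\pi_g(\theta,u)B^g$, and define $G(u)$ and $A(u)$ by \eqref{eq:G}.

Properties (a)--(c) are preserved by convex combinations, so they hold for $B(u)$, and \eqref{eq:HS} holds for $A(u)$. If $\pi_g(\theta,u)>0$, then $|\mu-\mu^g|_*\le2|u-\mu|_*+2$. Since $r_j(B,x)$ is affine in $B$, Lemma \ref{le:stab} gives
\begin{equation}\label{eq:rbar}
|\bar r(B(u))|\lesssim\rho\,(1+|u-\mu|_*).
\end{equation}
The vector field is
$$V_\theta(u^+,u^-)=\big(A(u^-)u^+,\ A(u^+)u^-\big).$$
It satisfies the hypotheses of Lemma \ref{le:flow}, and $\operatorname{div}V_\theta=\tr A(u^-)+\tr A(u^+)$.

\medskip
\textbf{Step 4.} By \eqref{eq:ends} and Lemma \ref{le:flow}, the next lemma completes the proof of Proposition \ref{pr:double}.

\begin{lemma}
For this vector field, $\E_{\theta,f}|\Er|\lesssim\rho$, uniformly in $\theta$ and $f$.
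\end{lemma}

\begin{proof}
We regard $Z_j$ and $\xi_j^\pm$ as functions of $(\theta,u^+,u^-)$ through \eqref{eq:N}. A dot now stands for $\partial_\theta+V_\theta\cdot\nabla$. Put $\tau_j=\tau(Z_j)$, $e_j=Z_j-z_j$, $\eta^\pm=u^\pm-\mu$, and
$$H_j=\frac1{\tau_j}\sum_\pm\Big[\frac h\kappa c_jf'(Z_j)\xi_j^\pm+\tau'(Z_j)\big((\xi_j^\pm)^2-1\big)\Big],\qquad R_j=\frac\kappa2\sum_{l>j}H_l.$$
Let $\G_j$ be generated by the $\xi_l^\pm$ with $l<j$. Then $\E[H_j|\G_j]=0$ and $H_j=\Om(h/\kappa)$. The Burkholder and Gronwall inequalities, with $\kappa\le h$, give
\begin{equation}\label{eq:mom}
\begin{gathered}
e_j=\Om(\eps),\qquad e_k-e_j=\Om\big(\kappa|k-j|^{1/2}\big),\qquad\tau_k-\tau_j=\Om(h|k-j|),\\
\eta_j^\pm-\tau_j\xi_j^\pm=\Om(\sqrt h),\qquad R_j=\Om(\sqrt h),\qquad R_j-R_k=\Om\big(h|k-j|^{1/2}\big).
\end{gathered}
\end{equation}

\emph{Decomposition.} Inside a sum over $\pm$, we write $u,\xi,\eta$ for $u^\pm,\xi^\pm,\eta^\pm$, and $A,B,G,S$ for the matrices evaluated at $u^\mp$. Up to a constant, $\log q_{\theta,f}=-\sum_\pm\sum_j(\xi_j^2/2+\log\tau_j)$. Differentiating gives
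$$\Er=\sum_\pm\Big[\tr A-\sum_j\frac{\xi_j}{\tau_j}\Big((Au)_j-\frac h\kappa\dot c_jf(Z_j)\Big)\Big]+\sum_jH_j(\dot z_j+\dot e_j).$$
We have $e_l=\frac\kappa2\sum_\pm\sum_{j<l}c_j\eta_j$ and $\dot\eta=B\eta+r(B,0)+Gu$. Hence
$$\sum_lH_l\dot e_l=\sum_\pm\sum_jR_j\Big[\dot c_j\eta_j+c_j(B\eta)_j+c_jr_j(B,0)+c_j(Gu)_j\Big].$$
Apply \eqref{eq:sbp} with $x=\eta$ to this sum, and substitute \eqref{eq:N} in $Bu$. We obtain $\Er=\sum_\pm(\Er_1+\Er_2+\Er_3+\Er_4)$, where
\begin{align*}
\Er_1&=\tr A-\xi^\top A\xi-\sum_j\frac{\xi_j}{\tau_j}\,r_j(B,e_j),\\
\Er_2&=\sum_j\frac{\tau'(Z_j)}{\tau_j}(\xi_j^2-1)\dot z_j+\sum_jR_j\big[(Sc)_j\eta_j+c_jr_j(B,0)\big],\\
\Er_3&=\sum_{j\ne k}B_{jk}D_{jk},\\
\Er_4&=\xi^\top G\xi-\sum_j\Big(\frac{\xi_j}{\tau_j}-c_jR_j\Big)(Gu)_j,
\end{align*}
and
$$D_{jk}=c_j\eta_k(R_j-R_k)-\frac{\xi_j}{\tau_j}\Big[(\tau_k-\tau_j)\xi_k+\frac h\kappa c_k\big(f(Z_k)-f(z_k+e_j)\big)\Big].$$
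By symmetry it suffices to treat the sign $+$.

\emph{The term $\Er_1$.} The vector $u^-$ is not independent of $\xi^+$, so we change the measure. Let $P$ be the law of \eqref{eq:N}. Let $\tilde P$ be the law obtained when the equation for $u^-_j$ is replaced by $u_j^-=\mu_j+\tau(z_j)\zeta_j$, with new independent standard normal variables $\zeta_j$. By the chain rule and \eqref{eq:mom},
$$\mathrm{KL}(P\|\tilde P)\lesssim\sum_j\Big(\frac{h^2}{\kappa^2}+1\Big)\E e_j^2\lesssim N(h+\eps^2)\lesssim1.$$
Under $\tilde P$ and given $u^-$, the matrices are fixed and $\xi^+$ is standard normal. Then $\tr A-\xi^\top A\xi$ is a centered Gaussian quadratic form. By \eqref{eq:HS} and diagonalization,
$$\tilde\E\exp\big(|\tr A-\xi^\top A\xi|/(C\rho)\big)\lesssim1$$
for a large constant $C$. The sum $Y=\sum_j\xi_jr_j(B,e_j)/\tau_j$ has predictable coefficients bounded by $\bar r_j(B)/\sigma_0$. By \eqref{eq:rbar}, for every real $t$,
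$$\tilde\E[e^{tY}\mid u^-]\le\exp\big(C't^2\rho^2(1+|u^--\mu|_*^2)\big).$$
Under $\tilde P$, the variable $|u^--\mu|_*^2$ is a weighted sum of the $\zeta_j^2$ with bounded total weight. By Jensen's inequality it has a bounded exponential moment of some fixed positive order. Enlarging $C$, we get $\tilde\E\exp(|\Er_1|/(C\rho))\lesssim1$. The entropy inequality $\E X\le\mathrm{KL}(P\|\tilde P)+\log\tilde\E e^X$ now gives $\E|\Er_1|\lesssim\rho$.

\emph{The term $\Er_2$.} The first sum is a martingale with increments $\Om(h)$, so it is $\Om(\sqrt h)$. Since $|(Sc)_j|\lesssim h+\mathbf 1_\partial(j)$, \eqref{eq:mom} gives $\sum_jR_j(Sc)_j\eta_j=\Om(\sqrt h)$. The remaining sum is at most $|R|\,|\bar r(B)|$ in absolute value. Here $|R|=\Om(1)$, and $|\bar r(B)|=\Om(\rho)$ by \eqref{eq:rbar} and \eqref{eq:mom}. Thus $\E|\Er_2|\lesssim\rho$.

\emph{The term $\Er_3$.} Let $0<|j-k|\le4p$. Then $D_{jk}$ is $\G_{(j\vee k)+1}$-measurable, and $D_{jk}=\Om(h)$ by \eqref{eq:mom}. We claim that
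\begin{equation}\label{eq:cent}
\E[D_{jk}\mid\G_{j\wedge k}]=\Om(h^{3/2}).
\end{equation}
If $k<j$, the first term of $D_{jk}$ is centered given $\G_{k+1}$ and the second is centered given $\G_j$. So the left side of \eqref{eq:cent} vanishes.

Let $k>j$. Replacing $\eta_k$ by $\tau_k\xi_k$ changes $D_{jk}$ by $\Om(h^{3/2})$, and
\begin{equation}\label{eq:cancel}
\E[c_j\tau_k\xi_k(R_j-R_k)\mid\G_k]=\frac h2c_jc_kf'(Z_k).
\end{equation}
The terms containing $(\tau_k-\tau_j)\xi_k$ and $f(z_k+e_j)$ are centered given $\G_j$. As a function of the noise variables, $Z_k$ satisfies
$$\frac{\partial Z_k}{\partial\xi_j^+}=\frac\kappa2c_j\tau_j\prod_{j<l<k}\Big(1+hc_l^2f'(Z_l)+\frac\kappa2c_l\tau'(Z_l)(\xi_l^++\xi_l^-)\Big)=\frac\kappa2c_j\tau_j\big(1+\Om(h)\big).$$
Gaussian integration by parts therefore gives
$$\E\Big[\frac{\xi_j}{\tau_j}\frac h\kappa c_kf(Z_k)\Bigm|\G_j\Big]=\frac h2c_jc_k\E[f'(Z_k)\mid\G_j]+\Om(h^2).$$
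This cancels the contribution of \eqref{eq:cancel} and proves \eqref{eq:cent}.

The conditional means contribute $\Om(Nh^{3/2})=\Om(\sqrt h)$ to $\Er_3$. Split the rest into boundedly many sums, according to the value of $k-j$ and the residue of $j$ modulo $8p$. In each sum the centered $D_{jk}$ are martingale differences. By Doob's inequality, the maximum modulus of their partial sums is $O(\sqrt h)$ in $L^2$. The coefficients $B_{jk}$ are not adapted. However, by (a) and (c), their supremum and their total variation along the sum are bounded by a deterministic constant. Abel summation gives $\E|\Er_3|\lesssim\sqrt h$.

\emph{The term $\Er_4$.} This term is linear in $G$, and the coefficients $S_{aa'}$ in \eqref{eq:G} are bounded. So we can bound separately the contribution of each deterministic matrix $\alpha\tilde\alpha^\top$, where $\alpha=\alpha_a^i+\alpha_a^{i-1}$ and $\tilde\alpha=\alpha_{a'}^i-\alpha_{a'}^{i-1}$. By (a), only pairs $a,a'$ at the same end occur.

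Put $L=2^i$. Both vectors have entries $O(1/L)$ and are supported in a block of $O(L)$ consecutive indices. Let $j_0$ be the first index of this block. By \eqref{eq:mom}, the martingales $\sum_j\alpha_j(\tau_j^{-1}-\tau_{j_0}^{-1})\xi_j$ and $\sum_k\tilde\alpha_k(\tau_k-\tau_{j_0})\xi_k$ are $\Om(h\sqrt L)$. So is $\frac h\kappa(f(Z_k)-f(z_k+e_{j_0}))$ for $k$ in the block. Using $h\sqrt L\lesssim\sqrt h$, and Lemma \ref{le:alpha} with $x=e_{j_0}$, we obtain
\begin{align*}
\sum_j\alpha_j\Big(\frac{\xi_j}{\tau_j}-c_jR_j\Big)&=\tau_{j_0}^{-1}\,\alpha^\top\xi+\Om(\sqrt h),\\
\tilde\alpha^\top u&=\tau_{j_0}\,\tilde\alpha^\top\xi+\Om\Big(\sqrt h+\frac h\kappa(Lh)^\beta\Big).
\end{align*}
The product of the leading terms cancels $\xi^\top\alpha\tilde\alpha^\top\xi$. Both $\alpha^\top\xi$ and $\tilde\alpha^\top\xi$ are $\Om(L^{-1/2})$, and $\sqrt h\lesssim L^{-1/2}$. Consequently
$$\E|\Er_4|\lesssim\sum_{i=1}^I2^{-i/2}\Big(\sqrt h+\frac{\sqrt h}\eps(2^ih)^\beta\Big)\lesssim\sqrt h+\frac h\eps(2^Ih)^{\beta-1/2}\lesssim\sqrt h+\frac hb\lesssim\rho,$$
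because $2^Ih\asymp b$ and $\eps=b^{\beta+1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:low}}

Write $\Delta=\Delta(\mo_y^T,\Qi_Z^n)$. From now on $Z$ is again the scheme \eqref{eq:Z}. Put $v=M/2$, and let $\E_v$ denote expectation under the constant drift $v$.

\medskip
\textbf{Step 1.} We compare Bayes gains under a prior with independent signs. Such priors were used to bound deficiencies from below in \cite{BZ,RS}.

\begin{prop}\label{pr:l1}
Under (H1), $\Delta\gtrsim\min\{1,n^{-\beta}\eps^{-1}\}$.
\end{prop}

\begin{proof}
Let $m=m_0n$, where $m_0$ is a large integer to be fixed at the end. Until then, constants do not depend on $m_0$. Take a nonzero $\psi\in C_c^\infty((0,1))$ with $0\le\psi\le1$. For a shift $a\in[0,1]$ put
$$\psi_k(x)=\psi(m(x-w)-k-a),\qquad O_k=\int_0^T\psi_k^2(y_t)\,dt,\qquad-m\le k<m.$$
The $\psi_k$ have disjoint supports. For $|x-w|\le1/2$, the average of $\sum_k\psi_k^2(x)$ over $a$ is $\int\psi^2$. By Chebyshev's inequality at small times, the expected time that $y$ spends in this interval is bounded below. So we can fix $a$ with $\sum_k\E_vO_k\gtrsim1$.

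We also have $\E_vO_k^2\lesssim m^{-2}$. To see this, put $\lambda=2v/(\eps^2\sigma^2)$ and let $U$ be a function with derivative
$$U'(x)=\frac1v\int_{-\infty}^x\lambda(x')\psi_k^2(x')\exp\Big(-\int_{x'}^x\lambda\Big)dx'.$$
Then $\frac12\eps^2\sigma^2U''+vU'=\psi_k^2$, and the oscillation of $U$ is at most $\sigma_1^2/(\sigma_0^2vm)$. By It\^o's formula, the conditional expectation of $\int_t^T\psi_k^2(y_s)\,ds$ given the past at time $t$ is $O(1/m)$. Writing $O_k^2=2\int_0^T\psi_k^2(y_t)\int_t^T\psi_k^2(y_s)\,ds\,dt$ gives the bound.

Let $s=a_0\min\{1,m^{-\beta}\eps^{-1}\}$. For a small constant $a_0\in(0,1]$, all the drifts
$$f_\vartheta=v+s\eps\sum_k\vartheta_k\psi_k,\qquad\vartheta\in\{-1,1\}^{2m},$$
belong to $\F$. In each experiment, the likelihood ratio with respect to the drift $v$ is $\exp(\sum_k\vartheta_kY_k-J)$, where $0\le J\lesssim1$ and $J$ does not depend on $\vartheta$. For the diffusion and the scheme, respectively,
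$$Y_k=\frac s\eps\int_0^T\frac{\psi_k}{\sigma^2}(y_t)\,(dy_t-v\,dt),\qquad Y_k=\frac s\eps\sum_{i<n}\frac{\psi_k}{\sigma^2}(Z_i)\,(Z_{i+1}-Z_i-hv).$$
Under the uniform prior, the signs are independent a posteriori, with means $\tanh Y_k$.

Consider decisions $d\in\R^{2m}$ with $|d_k|\le(2m)^{-1/2}$, and the gain $\sin(\sum_kd_k\vartheta_k)$. The posterior expected gain is
$$\operatorname{Im}\prod_k\big(\cos d_k+\mathrm i\tanh Y_k\,\sin d_k\big).$$
The modulus of the product lies in $[1/2,1]$. Its argument is $\sum_k\arctan(\tanh Y_k\tan d_k)$. As $d$ varies, this argument fills a symmetric interval with length of order
$$\Sigma=m^{-1/2}\sum_k|\tanh Y_k|.$$
So the optimal posterior gain is of order $\min\{1,\Sigma\}$.

For the scheme, $\sum_k\psi_k\le1$ gives $\E\sum_k|Y_k|\lesssim s\sqrt n$ under every $f_\vartheta$. The Bayes gain is therefore $O(s/\sqrt{m_0})$.

For the diffusion, the marginal law of the data has density $e^{-J}\prod_k\cosh Y_k\gtrsim1$ with respect to $P_v^y$. So the Bayes gain is $\gtrsim\E_v\min\{1,\Sigma\}$. The bounds on $O_k$ and Burkholder's inequality give
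$$\sum_k\E_vY_k^2\asymp s^2,\qquad\sum_k\E_vY_k^4\lesssim s^4/m.$$
For $0<t\le1$ we have $2|\tanh x|\ge x^2/t-x^4/t^3$. Take $t=Cs/\sqrt m$ with a large constant $C$, which is allowed once $m_0\ge C^2$. This gives $\E_v\Sigma\gtrsim s$. Also $\E_v\Sigma^2\le2\sum_k\E_vY_k^2\lesssim s^2$. By the Paley--Zygmund inequality, $\E_v\min\{1,\Sigma\}\gtrsim s$.

For $m_0$ large, the two Bayes gains differ by $\gtrsim s$. The proposition follows from (A3).
\end{proof}

\textbf{Step 2.} We test for a bump placed at the starting point.

\begin{prop}\label{pr:l2}
Under (H1), $\Delta+n^{-1/2}\gtrsim\min\{1,h/b\}$.
\end{prop}

\begin{proof}
The claim is trivial if $b>\sqrt h$ or $\sqrt h>T/2$. Let $a_1<1$ be a small positive constant. If $h/b\ge a_1$, the claim follows from Proposition \ref{pr:l1}, since $h^\beta/\eps\ge(h/b)^\beta$. So assume $b\le\sqrt h\le T/2$ and $h/b<a_1$.

Take a smooth $\psi$ supported in $[-1,1]$ with $\psi(0)=1$. For a small constant $a_0>0$, the drift $f_1(x)=v+a_0b^\beta\psi((x-w)/(vb))$ belongs to $\F$. Under the drift $v$, the log-likelihood ratio of $f_1$ for the diffusion is
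$$\Lambda=\int_0^T\phi_t\,dW_t-\frac12\int_0^T\phi_t^2\,dt,\qquad\phi_t=\frac{a_0}{\sqrt b\,\sigma(y_t)}\,\psi\Big(\frac{y_t-w}{vb}\Big).$$
Put $\phi^0(t)=a_0b^{-1/2}\psi(t/b)/\sigma(w)$. Its norm in $L^2[0,T]$ is of order one.

We have $y_t-w-vt=\Om(\eps\sqrt t)$ and $\eps b^{-1/2}=b^\beta\le b$. Hence $\phi_t-\phi^0(t)=\Om(\sqrt b)$ for $t\le2b$. For $t>2b$ we have $\phi^0(t)=0$, and $\phi_t\ne0$ requires $|y_t-w-vt|\ge vt/2$. This event has probability $O(\eps^4/t^2)$. Thus $\E_v\int_0^T(\phi_t-\phi^0(t))^2dt\lesssim b^2$.

The total variation distance equals $\E_v(1-e^\Lambda)_+$, and $x\mapsto(1-e^x)_+$ is $1$-Lipschitz. With $\Phi$ the standard normal distribution function, it follows that
$$\|P_{f_1}^y-P_v^y\|_{TV}=2\Phi\big(\|\phi^0\|_{L^2}/2\big)-1+O(b).$$
Now drive the scheme by the increments of $W$. The same argument, with $Z_{\lfloor t/h\rfloor}$ and $\underline t$ in place of $y_t$ and $t$, gives the same formula for $\|Q_{f_1}^{n,Z}-Q_v^{n,Z}\|_{TV}$, with $\phi^0(\underline t)$ in place of $\phi^0(t)$. By the trapezoidal rule,
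$$\int_0^T\phi^0(\underline t)^2dt-\int_0^T\phi^0(t)^2dt=\frac{a_0^2}{\sigma^2(w)}\Big(\frac h{2b}+O\Big(\frac{h^2}{b^2}\Big)\Big).$$
For $a_1$ small, (A3) yields $\Delta+b\gtrsim h/b$. Since $b\le\sqrt h$, the claim follows.
\end{proof}

\textbf{Step 3.} We use a relation between likelihood ratios that holds exactly for the diffusion and only approximately for the scheme.

\begin{prop}\label{pr:l3}
Under (H1) and (H2), $\Delta\gtrsim n^{-1/2}$.
\end{prop}

\begin{proof}
By Proposition \ref{pr:l1} we may assume that $n$ is large. Put
$$\varphi_1(x)=\eps,\qquad\varphi_2(x)=\tanh(x-w),\qquad\varphi_3(x)=\eps/\cosh(x-w).$$
By (H2), the seven drifts $0$ and $\pm a_0\sigma^2\varphi_k$, $k=1,2,3$, belong to $\F$ for a small constant $a_0>0$. Let $L\in(0,\infty)^6$ be the vector of likelihood ratios with respect to the drift $0$. Its coordinates are $\exp(\pm a_0Y_k-a_0^2J_k/2)$. For the diffusion,
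$$Y_k=\eps^{-2}\int_0^T\varphi_k(y_t)\,dy_t,\qquad J_k=\eps^{-2}\int_0^T(\varphi_k^2\sigma^2)(y_t)\,dt.$$
For the scheme, the integrals are replaced by the left endpoint sums along $Z$. The $Y_k$ and $J_k$ are linear in the logarithms of the coordinates of $L$. Therefore
$$\Psi(L)=\eps^{-2}\log\cosh(\eps Y_1)-Y_2-J_3/2$$
defines a function on $(0,\infty)^6$, the same for both experiments. Its $C^2$ norm on each compact set is bounded uniformly in $\eps\le1$.

For the diffusion, It\^o's formula for $\log\cosh(y_T-w)$ shows that $\Psi(L)=0$ almost surely. For the scheme with drift $0$, expand each increment of $\log\cosh(Z_i-w)$ by Taylor's formula. The cubic terms form a martingale and the fourth derivative is bounded, so
$$\Psi(L)=\frac h2\sum_{i<n}\frac{\sigma^2(Z_i)}{\cosh^2(Z_i-w)}(\xi_i^2-1)+\Om(h).$$
Since $Z_i-w=\Om(\eps)$, we have $\E_0\Psi(L)^2\gtrsim h$ and $\E_0\Psi(L)^4\lesssim h^2$. For the same reason, all $Y_k$ and $J_k$ are $\Om(1)$. By the Paley--Zygmund and Markov inequalities, there is a fixed cutoff $\chi\in C_c^\infty((0,\infty)^6)$ such that
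\begin{equation}\label{eq:kink}
\E_0|\chi\Psi|(L)\gtrsim\sqrt h\ \text{ for the scheme},\qquad\E_0|\chi\Psi|(L)=0\ \text{ for the diffusion}.
\end{equation}

Let $\Theta(\ell)=C\sqrt{1+|\ell|^2}$, with a constant $C$ so large that both $\Theta+\chi\Psi$ and $\Theta-\chi\Psi$ are convex on $\R^6$. The tangent planes of these three functions have bounded coefficients. Hence each of $\Theta$ and $\Theta+|\chi\Psi|$ has the form $\sup_{d\in\mathcal D}\big(d_0+\sum_{k=1}^6d_k\ell_k\big)$, for a uniformly bounded set $\mathcal D\subset\R^7$.

The $\E_0$-expectation of such a function of $L$ is seven times a Bayes gain: the prior is uniform on the seven drifts, and the decision $d\in\mathcal D$ gains $d_k$ when the $k$-th drift is true. By (A3), both $\E_0\Theta(L)$ and $\E_0(\Theta+|\chi\Psi|)(L)$ differ by $O(\Delta)$ between the two experiments. So does $\E_0|\chi\Psi|(L)$, and \eqref{eq:kink} gives $\Delta\gtrsim\sqrt h$.
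\end{proof}

Proposition \ref{pr:l1} is the first assertion of Theorem \ref{th:low}. Together with Proposition \ref{pr:l2} it gives the second, and Proposition \ref{pr:l3} then gives the third.

\appendix
\section{Background on Le Cam's theory}

Let $\mo_i=(\mathscr X_i,\{P_{i,f}:f\in\F\})$, $i=1,2$, be dominated experiments on Polish spaces. With $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$, the deficiency and the Le Cam distance are
$$\delta(\mo_1,\mo_2)=\inf_{\mathsf K}\sup_f\|\mathsf KP_{1,f}-P_{2,f}\|_{TV},\qquad\Delta(\mo_1,\mo_2)=\max\{\delta(\mo_1,\mo_2),\delta(\mo_2,\mo_1)\},$$
where $\mathsf K$ ranges over Markov kernels. The distance $\Delta$ is a pseudometric bounded by $1$. Two sequences of experiments are asymptotically equivalent when their distance tends to zero. We use the following standard facts; see \cite{LC,LY}.

\begin{itemize}
\item[(A1)] If the sample spaces coincide, then $\Delta\le\sup_f\|P_{1,f}-P_{2,f}\|_{TV}$. By Pinsker's inequality, $\Delta^2\le\frac12\sup_f\mathrm{KL}(P_{1,f}\|P_{2,f})$.
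\item[(A2)] An experiment is at distance zero from its image under a sufficient statistic.
\item[(A3)] For a finitely supported prior and a gain function bounded by $1$ in absolute value, the Bayes gains (maximal expected gains) in the two experiments differ by at most $2\Delta$. For any $f,g\in\F$, the numbers $\|P_{i,f}-P_{i,g}\|_{TV}$, $i=1,2$, also differ by at most $2\Delta$.
\end{itemize}

\end{document}
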